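\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumitem}
\usepackage[margin=22mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{\sffamily Theorem}[section]
\newtheorem{proposition}[theorem]{\sffamily Proposition}
\newtheorem{lemma}[theorem]{\sffamily Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{\sffamily Remark}
\newtheorem{definition}[theorem]{\sffamily Definition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CV}{\mathcal{V}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\ebs}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hPi}{\widehat{\Pi}}
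\newcommand{\hx}{\widehat{x}}
\newcommand{\topt}{t_{\mathrm{opt}}}
\newcommand{\hopt}{\widehat{t}_{\mathrm{opt}}}
\newcommand{\hI}{\widehat{t}_{\CI}}

\title{A short proof of the parameter error bound\\ for denoising with the elastic net}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Vito, Kereta and Naumova bounded the distance between the optimal elastic
net parameter and a parameter learned from noisy samples. We give an elementary
proof of their estimate, with explicit constants and fewer hypotheses. The
parameters being compared lie in an interval no longer than twice the noise
level, and this makes sharp covariance estimates unnecessary. We also correct
the statement. The original argument concerns the minimizer of the empirical
loss on that interval. For the global minimizer we prove the estimate for
bounded data, and for sub-Gaussian data with a larger sample. An example shows
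that the sample size originally stated for the sub-Gaussian case is too small.
\end{abstract}

\tableofcontents

\section{Introduction}

Denoising is the most basic linear inverse problem: a signal $x\in\bbR^m$ has to
be reconstructed from $y=x+\sigma w$, where $w$ is random noise. For sparse
signals a common reconstruction is the elastic net \cite{ZH05},
\begin{equation}\label{eq:enet}
 z^t=\argmin_{z\in\bbR^m}\; t\N{z-y}^2+(1-t)\big(\N{z}_1+\alpha\N{z}^2\big),
 \qquad t\in[0,1].
\end{equation}
The best parameter $\topt$ minimizes $\N{z^t-x}$, so it cannot be computed from
the data. Following work on Tikhonov regularization \cite{DFN16}, De Vito, Kereta
and Naumova \cite{DKN18} replace $x$ by the projection $\hx$ of $y$ onto the $h$
leading principal directions of $N$ noisy samples, where $h$ is the sparsity of
$x$. They select the minimizer $\hopt$ of $\N{z^t-\hx}$.

\paragraph{Existing error bound.}
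Let $\lambda_1\geq\dots\geq\lambda_h$ be the non-zero eigenvalues of
$\bbE[xx^\top]$. The main theorem of \cite{DKN18}, Theorem~3.4 there, concerns
Bernoulli noise and $\alpha=1$. Assuming $\topt<1$, $\sigma h/m<1$ and
$N\gtrsim r$, it asserts that
\begin{equation}\label{eq:dkn}
 |\topt-\hopt|\leq C\,\frac{\lambda_1}{\lambda_h}
 \Big(\sqrt{\frac rN}+\frac rN\Big)+2\sigma\sqrt{\frac hm},
 \qquad
 r=\begin{cases}h+\sigma^2m+u&\text{for sub-Gaussian }y,\\
 \log(h+m)+u&\text{for bounded }y,\end{cases}
\end{equation}
with probability at least $1-2e^{-u}$ and $1-3e^{-u}$, respectively. The factors
$C$ and $2$ occur in the proof and are suppressed in the printed statement, see
Remark~\ref{rem:compare}. That proof, the only one we know, runs an induction
over the pieces of the loss function and combines an eigenspace perturbation
theorem with two matrix concentration results. One is the matrix Bernstein
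inequality. The other is the stable rank covariance bound
\cite[Theorem~9.2.4]{V18}, derived there from Talagrand's majorizing measure
theorem.

\paragraph{Location of the empirical minimizer.}
The formula for the learned parameter used in \cite{DKN18} is valid on
$\CI=[(1+2\sigma)^{-1},1]$. Thus the quantity estimated there is the minimizer
$\hI$ of $\N{z^t-\hx}$ \emph{over $\CI$}. The inclusion $\hopt\in\CI$ is asserted
by analogy with $\topt$, and it can fail. In fact, for the global minimizer the
sub-Gaussian case of \eqref{eq:dkn} is false with any constants independent of
$m$ (Proposition~\ref{prop:example}), so this case has to be amended. We prove
\eqref{eq:dkn} in the following settings:
\begin{enumerate}
\item \emph{minimizer over $\CI$:} in both cases, for every $N$;
\item \emph{global minimizer:} in the bounded case for every $N$, and in the
sub-Gaussian case under a condition on $N$ that our counterexample matches up to
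a constant factor.
\end{enumerate}

The simplification comes from the fact that $\CI$ has length at most $2\sigma$.
Hence a bound of order $\sqrt{\sigma^2m/N}$ holds trivially unless $N\gtrsim m$,
and in that range a plain union bound over a net is accurate enough. This removes
both matrix concentration theorems. One first-order inequality replaces the
induction and also controls the global minimizer.

\paragraph{Subspace estimation.}
Our tools are classical. Lemma~\ref{lem:proj} is a one-sided form of the argument
of Davis and Kahan \cite{DK70}, and Lemma~\ref{lem:net} is the standard net
argument \cite[Chapter~4]{V18}; we prove both. Together they give the projection
bound of \cite[Theorem~4]{DFN16} with an additional factor $\sigma$. Such a
dependence on the noise level is known, see \cite[Section~3.3]{CCFM21} and, for
blockwise perturbation bounds, \cite{CZ18}. For bounded data we use bounded
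differences as in \cite{ZB05}. The splitting of $\hx-x$ and the Cauchy--Schwarz
step in Lemma~\ref{lem:path} are taken from \cite{DFN16,DKN18}.

\subsection{Outline}
Section~\ref{sec:setting} fixes the model and proves the two lemmas on the
empirical projection. Section~\ref{sec:error} contains the error bound and the
counterexample. The Appendix treats $\alpha\neq1$ and two refinements, none of
which is needed for the main proof.

\subsection{Notation}
We write $\N{\cdot}$ for the Euclidean and spectral norms, $\N{\cdot}_F$ for the
Frobenius norm, $\ebs_i$ for the canonical basis vectors and $\one$ for their
sum. The vector $v_S$ is $v$ with the entries outside $S$ set to zero. For an
orthogonal projection $P$ we put $P^\perp=\Id-P$. For a random vector $\xi$ let
\[
 \Sigma(\xi)=\bbE[\xi\xi^\top],\qquad
 \N{\xi}_{\psi_2}=\sup_{\N{v}=1}\,\sup_{q\geq1}\,q^{-1/2}\N{\ip{v}{\xi}}_{L^q}.
\]
The symbol $\gtrsim$ hides a constant factor.

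\section{Problem setting}\label{sec:setting}

We work in the model of \cite[Section~3.2]{DKN18}. That is, $\alpha=1$ and
$y=x+\sigma w$ with $\sigma>0$, where
\begin{enumerate}[label=(\textsf{A}\arabic*)]
\item $\N{x}_{\psi_2}=1$;
\item $\Sigma(x)$ has range $\CV=\operatorname{span}\{\ebs_1,\dots,\ebs_h\}$, and
$|x_i|\geq2\sigma$ for $i\leq h$;
\item the entries of $w$ are independent uniform signs, independent of $x$.
\end{enumerate}
It follows that $|y_i|\geq\sigma$, with equality for $i>h$, and that
$\Sigma(y)=\Sigma(x)+\sigma^2\Id$. Taking $q=1,2$ in (\textsf{A}1) gives
$\sigma\leq\frac12$ and $4\sigma^2\leq\lambda_1\leq2$. Khintchine's inequality
says that $\N{w}_{\psi_2}\leq1$. Hence $1\leq\N{y}_{\psi_2}\leq2$, the lower
bound by Jensen's inequality.

\subsection{Empirical estimators}

Let $y^{(1)},\dots,y^{(N)}$ be independent copies of $y$ and
$\widehat\Sigma=\frac1N\sum_j y^{(j)}y^{(j)\top}$. Let $\Pi$ be the orthogonal
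projection onto $\CV$, and $\hPi$ the one onto the span of $h$ leading orthonormal
eigenvectors of $\widehat\Sigma$. Set
\[
 \hx=\hPi y,\qquad \epsilon=\N{\hPi-\Pi},\qquad E=\widehat\Sigma-\Sigma(y).
\]
The first lemma bounds $\epsilon$ through the rows of $E$ that carry a factor
$\sigma$.

\begin{lemma}\label{lem:proj}
We have $\epsilon\leq1$ and $(\lambda_h-\N{E})\,\epsilon\leq\N{\Pi^\perp E}$.
\end{lemma}
\begin{proof}
The two terms of $\hPi-\Pi=\Pi^\perp\hPi-\Pi\hPi^\perp$ have orthogonal column
spaces and orthogonal row spaces. Both have norm $\sqrt{1-s^2}$, where $s$ is the
least singular value of the $h\times h$ matrix of inner products between
orthonormal bases of the ranges of $\Pi$ and $\hPi$. So
$\epsilon=\N{\Pi^\perp\hPi}\leq1$.

We may assume $\gamma=\lambda_h-\N{E}>0$. The quadratic form of
$M=\widehat\Sigma-\sigma^2\Id=\Sigma(x)+E$ is at least $\gamma$ on the unit sphere
of $\CV$, so the $h$ largest eigenvalues of $M$ are at least $\gamma$. Every unit
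vector in the range of $\hPi$ therefore equals $Mv$ with $\N{v}\leq1/\gamma$.
Since $\Pi^\perp Mv=\Pi^\perp Ev$, we get $\epsilon\leq\N{\Pi^\perp E}/\gamma$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $(\xi^{(j)},\eta^{(j)})$ be independent copies of a pair $(\xi,\eta)$ of random
vectors in $\bbR^m$ with $\N{\xi}_{\psi_2},\N{\eta}_{\psi_2}\leq2$. If $u>0$ and
$\delta=\sqrt{(m+u)/N}\leq1$, then with probability at least $1-e^{-u}$
\[
 \Big\|\frac1N\sum_{j=1}^N\xi^{(j)}\eta^{(j)\top}-\bbE[\xi\eta^\top]\Big\|
 \leq1000\,\delta .
\]
\end{lemma}
\begin{proof}
Call the matrix $B$ and fix unit vectors $v,v'$. Then $\ip{v}{Bv'}$ is the mean of
$N$ independent copies of $Z=Z_0-\bbE Z_0$, where $Z_0=\ip{v}{\xi}\ip{v'}{\eta}$.
By Cauchy--Schwarz $\N{Z}_{L^k}\leq2\N{Z_0}_{L^k}\leq16k$. Using $k!\geq(k/e)^k$,
\[
 \bbE\exp\Big(\frac{\delta Z}{32e}\Big)\leq1+\sum_{k\geq2}(\delta/2)^k
 \leq e^{\delta^2/2},
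 \qquad\text{so}\qquad
 \bbP\big(\ip{v}{Bv'}>500\,\delta\big)\leq e^{-5N\delta^2}=e^{-5(m+u)}
\]
by Markov's inequality. A maximal $\frac14$-separated subset of the unit sphere is
a $\frac14$-net, and it has at most $9^m$ points by comparison of volumes. Moving
$v,v'$ to nearest points of the net changes $\ip{v}{Bv'}$ by at most $\N{B}/2$.
Thus $\N{B}\leq2\max\ip{v}{Bv'}$, the maximum being over at most
$81^m\leq e^{5m}$ pairs, and a union bound finishes the proof.
\end{proof}

\subsection{Elastic net minimization}

Problem \eqref{eq:enet} separates over the coordinates, and its solution is
\begin{equation}\label{eq:path}
 z^t_i=\sgn(y_i)\max\{|y_i|-(1-t)|a_i|,\,0\},
 \qquad a_i=\sgn(y_i)\big(\tfrac12+|y_i|\big).
\end{equation}
Equivalently,
\[
 z^t=y_S-(1-t)\,a_S,\qquad S=S(t)=\{i:\ t(1+2|y_i|)\geq1\}.
\]
Note that $S(t)$ does not change when $t$ is increased slightly. Put
$t_0=(1+2\sigma)^{-1}$ and $\CI=[t_0,1]$. The set $S(t)$ contains every index if
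$t\in\CI$, and is contained in $\{1,\dots,h\}$ if $t<t_0$. Since
$\sigma\leq\frac12$,
\begin{equation}\label{eq:length}
 \sigma\leq1-t_0\leq2\sigma .
\end{equation}

\subsection{Quadratic loss functionals}

The path $z^t$ is constant near $t=0$, so a rule for ties is needed.

\begin{definition}
Let $R(t)=\N{z^t-x}^2$ and $\widehat R(t)=\N{z^t-\hx}^2$. We denote by $\topt$ and
$\hopt$ their largest minimizers over $[0,1]$, and by $\hI$ the minimizer of
$\widehat R$ over $\CI$.
\end{definition}

On $\CI$ both losses are strictly convex quadratics. Hence $\hI$ is unique, and
it equals $\hopt$ whenever $\hopt\in\CI$.

\section{Parameter error}\label{sec:error}

\subsection{Bernoulli noise}

We first compare the three parameters for a fixed realization of the data.

\begin{lemma}\label{lem:path}
We have $\topt\in\CI$ and $|\topt-\hI|\leq\epsilon+2\sigma\sqrt{h/m}$. If
$\hopt\notin\CI$, then
\begin{equation}\label{eq:outside}
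 1-\hopt\leq\kappa\,\epsilon,
 \qquad\text{where }\ \kappa=\frac{\N{y}}{\frac12+\N{y}_\infty}.
\end{equation}
\end{lemma}
\begin{proof}
Let $p\in\bbR^m$ and suppose that the largest minimizer $t$ of $\N{z^t-p}^2$ is
smaller than $t_0$. Then $S=S(t)$ is non-empty, since otherwise the loss would be
constant just to the right of $t$. The right derivative at $t$ is non-negative,
which reads
\begin{equation}\label{eq:first}
 (1-t)\N{a_S}^2\leq\ip{a_S}{y-p}.
\end{equation}
For $p=x$ this is impossible, because
$(1-t)|a_i|>(1-t_0)(\frac12+\sigma)=\sigma=|y_i-x_i|$ for every $i$. Hence
$\topt\in\CI$. For $p=\hx$ we use $a_S\in\CV$ to write the right-hand side as
$\ip{a_S}{(\Pi-\hPi)y}\leq\epsilon\N{a_S}\N{y}$. As $S$ contains the index of a
largest $|y_i|$, we have $\N{a_S}\geq\frac12+\N{y}_\infty$, and
\eqref{eq:outside} follows.

On $\CI$ the path is the segment $z^t=y-(1-t)a$. So the minimizer of $\N{z^t-p}$
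over $\CI$ is the point of $\CI$ nearest to $1-\ip{a}{y-p}/\N{a}^2$. Passing to
the nearest point does not increase distances, and
$\hx-x=(\hPi-\Pi)y+\sigma\Pi w$. Therefore
\begin{equation}\label{eq:segment}
 |\topt-\hI|\leq\frac{|\ip{a}{\hx-x}|}{\N{a}^2}
 \leq\frac{\epsilon\N{y}+\sigma\sqrt h}{\N{a}} .
\end{equation}
It remains to note that $\N{a}\geq\N{y}$ and $\N{a}\geq\sqrt m/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $u>0$, $N\geq1$ and $\rho=\dfrac{2000}{\lambda_h}\sqrt{\dfrac{m+u}{N}}$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item With probability at least $1-2e^{-u}$,
\[
 |\topt-\hI|\leq2\sigma\rho+2\sigma\sqrt{\frac hm}.
\]
\item If $\rho^2(h+4\sigma^2m)\leq1$, then on the same event $\hopt=\hI$.
\item If $\N{y}^2\leq L$ almost surely, then with probability at least $1-e^{-u}$,
\[
 |\topt-\hopt|\leq\frac{4L^{3/2}}{\lambda_h}\,\frac{1+\sqrt u}{\sqrt N}
 +2\sigma\sqrt{\frac hm}.
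\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Both parameters lie in $\CI$, so for $\rho>1$ the claim follows from
\eqref{eq:length}. Let $\rho\leq1$, which implies $N\geq m+u$. Apply
Lemma~\ref{lem:net} to the pairs $(y,y)$ and $(w,y)$. Since
$\Pi^\perp y=\sigma\Pi^\perp w$, with probability at least $1-2e^{-u}$ we have
\[
 \N{E}\leq\rho\lambda_h/2\leq\lambda_h/2
 \qquad\text{and}\qquad
 \N{\Pi^\perp E}\leq\sigma\rho\lambda_h/2 .
\]
Lemma~\ref{lem:proj} gives $\epsilon\leq\sigma\rho$, and Lemma~\ref{lem:path}
gives the claim.

(ii) Here $\rho\leq1$, so $\epsilon\leq\sigma\rho$ on the event above. From
$\N{y}^2\leq h\N{y}_\infty^2+\sigma^2m$ we get $\kappa^2\leq h+4\sigma^2m$. Thus
$\kappa\epsilon\leq\sigma\leq1-t_0$, and \eqref{eq:outside} rules out $\hopt<t_0$.

(iii) We have $\kappa\leq2\sqrt L$ and $\sqrt L\geq\N{y}_{\psi_2}\geq1$. Either
$\hopt=\hI$, or $\hopt<t_0\leq\topt\leq1$. In both cases Lemma~\ref{lem:path}
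yields
\[
 |\topt-\hopt|\leq2\sqrt L\,\epsilon+2\sigma\sqrt{h/m}.
\]
By Lemma~\ref{lem:proj}, $\epsilon\leq2f/\lambda_h$ with $f=\N{E}_F$. Independence
gives $\bbE f^2\leq\bbE\N{y}^4/N\leq L^2/N$. Replacing one sample changes $f$ by
at most $c=\sqrt2L/N$. For such a function of $N$ independent variables, the
bounded differences inequality \cite{McD89} states that
$\bbP(f>\bbE f+s)\leq\exp(-2s^2/(Nc^2))$ for $s>0$. Hence
$f\leq L(1+\sqrt u)/\sqrt N$ with probability at least $1-e^{-u}$.
\end{proof}

\begin{remark}\label{rem:compare}
Since $\sigma^2(m+u)\leq h+\sigma^2m+u$, the bound in (i) is at most the
sub-Gaussian bound in \eqref{eq:dkn} with $C=4000/\lambda_1$. Part (iii) gives the
bounded case with $C=8L^{3/2}/\lambda_1$. For $\hI$ the bounded case already
follows from (i), with $C$ of order $\sqrt L/\lambda_1$, because
$\sigma^2m\leq\N{y}^2\leq L$. The hypotheses $\topt<1$ and $\sigma h/m<1$ are not
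needed.

The constants suppressed in \cite{DKN18} depend on the same quantities. The
covariance bound used there assumes
$\N{\ip{v}{y}}_{\psi_2}\leq K\N{\ip{v}{y}}_{L^2}$ for all $v$ and carries a factor
$K^4$. As $1\leq\N{y}_{\psi_2}^2\leq K^2(\lambda_1+\sigma^2)$, our factor
$1/\lambda_1$ is at most $2K^2$. In the bounded case, the factors
$\sqrt{L\lambda_1}$ and $L$ from the matrix Bernstein inequality are absorbed
there into $C\lambda_1$. The coefficient of $\sigma\sqrt{h/m}$ is discussed in
Appendix~\ref{app:refine}.
\end{remark}

\subsection{Sample size for the global minimizer}

We now show that the condition in (ii) cannot be replaced by
$N\gtrsim h+\sigma^2m+u$, and that the constant in (iii) must depend on $L$.

\begin{proposition}\label{prop:example}
Let $h=1$, $x=\ebs_1$ and $\sigma=\frac14$, so that $\lambda_1=\lambda_h=1$, and
let $y$ be independent of the samples. For every $\beta>0$ there are $m,N,u$ such
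that $\topt<1$ surely,
\[
 \max\Big\{\frac{h+\sigma^2m+u}{N},\ \frac{\log(2m)+u}{N},\
 \sigma\sqrt{\frac hm}\Big\}\leq\beta,
\]
and, with probability greater than $3e^{-u}$, every minimizer of $\widehat R$ over
$[0,1]$ is smaller than $\topt-\frac14$.
\end{proposition}
\begin{proof}
Let $m\geq17$. Then $\ip{a}{y-x}\geq\sigma(\frac34(m-1)-\frac74)>0$, so $\topt<1$.
Put $\mu=12/(m-4)$, and let $P$ be the law on $\{\pm1\}^m$ with independent
entries of mean $\mu$. By $\log(1+s)\leq s$, its relative entropy $D$ with respect
to the uniform law is at most $m\mu^2$. Let $N$ be a multiple of the common
denominator of the weights of $P$. By the method of types
\cite[Theorem~11.1.4]{CT06}, the empirical law of the $N$ training noise vectors
is exactly $P$ with probability at least $(N+1)^{-2^m}e^{-ND}$. On this event
\[
 \widehat\Sigma=vv^\top+\sigma^2(1-\mu^2)\Id,\qquad v=\ebs_1+\sigma\mu\one,
\]
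so $\hPi$ projects onto the span of $v$. Independently, $w=-\one$ with probability
$2^{-m}$, and then $\ip{v}{y}=\frac34-\frac{\mu(m-4)}{16}=0$. When both events
occur, $\hx=0$. The minimizers of $\widehat R$ are then the $t$ with $z^t=0$, that
is $t\leq\frac25$, whereas $\topt\geq t_0=\frac23$.

Take $u=2Nm\mu^2$. Both events occur with probability at least
$2^{-m}(N+1)^{-2^m}e^{-u/2}$, which exceeds $3e^{-u}$ for large $N$. As
$N\to\infty$, the first two quantities in the maximum tend to $288m/(m-4)^2$. It
suffices to choose first $m$ and then $N$ large.
\end{proof}

In this example $K\leq8$ and $N$ is of order $m(m+u)$. Up to a constant factor,
this is the sample size required in (ii).

\section{Conclusion and future work}

The parameter error bound follows from a projection onto a line segment and a net
argument, once the length of $\CI$ is used to dispose of small samples. The
Bernoulli assumption makes all the noise coordinates enter the path at the same
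point $t_0$. For other noise distributions they enter at different points, and we
do not treat that case.

\appendix
\section{Appendix - Supplementary proofs}

\subsection{Computations for $\alpha\neq1$}

For $\alpha>0$, formula \eqref{eq:path} holds with
$a_i=\sgn(y_i)(\frac12+\alpha|y_i|)$ and with $1-t$ replaced by
\[
 \tau(t)=\frac{1-t}{t+\alpha(1-t)},\qquad
 \tau'(t)=-\frac1{(t+\alpha(1-t))^2}\leq-\frac1{\max\{1,\alpha\}^2}.
\]
The sets $S(t)$ and $\CI$ are unchanged, and
$\tau(t_0)(\frac12+\alpha\sigma)=\sigma$. Each $|a_i|$ is at least
$\min\{1,\alpha\}$ times its former value. The proof of Lemma~\ref{lem:path},
carried out in the variable $\tau$, therefore gives $\topt\in\CI$ and both bounds
with an extra factor $c_\alpha=\max\{\alpha^2,\alpha^{-1}\}$. So
Theorem~\ref{thm:main} holds for every $\alpha>0$, with the bounds in (i) and
(iii) multiplied by $c_\alpha$, and with $c_\alpha\rho$ in place of $\rho$ in
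(ii). This is the extension stated in \cite[Remark~3.5]{DKN18}, amended as above.

\subsection{Refinements of Theorem~\ref{thm:main}}\label{app:refine}

\paragraph{The last term.}
Let $h<m$. In \eqref{eq:segment} we may use
$|\ip{a}{\Pi w}|\leq\sqrt h\,\N{\Pi a}$ and
$\N{a}^2\geq2\N{\Pi a}\N{\Pi^\perp a}\geq\N{\Pi a}\sqrt{m-h}$. This replaces
$2\sigma\sqrt{h/m}$ by $\sigma\sqrt{h/(m-h)}$ throughout. The term
$\sigma\sqrt{h/m}$ printed in \cite{DKN18} is slightly too small. Indeed, take
$h=1$, $x=\ebs_1$ and $m=10$. Let first $N\to\infty$, so that $\hPi\to\Pi$ and
eventually $\hopt=\hI$, and then $\sigma\to0$. The formula preceding
\eqref{eq:segment} gives $(1-\topt)/\sigma\to1\pm\frac13$ and
$(1-\hI)/\sigma\to1$, while $\frac13>\frac1{\sqrt{10}}$.

\paragraph{Moderate confidence levels.}
Let $y$ be independent of the samples and put $q=1+u+\log h$. At the cost of a
further $e^{-u}$ in probability, the condition in (ii) can be replaced by
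$4e\rho\sqrt q\leq1$. Indeed, if $\hopt\notin\CI$, then \eqref{eq:first} and
$|a_i|\leq2a_i^2$ give $1-\hopt\leq2\max_{i\leq h}|\ip{(\hPi-\Pi)\ebs_i}{y}|$.
Given the samples, each of these $h$ variables has $L^q$ norm at most
$2\epsilon\sqrt q$. By Markov's inequality, all of them are at most
$2e\epsilon\sqrt q$ outside an event of probability $he^{-q}\leq e^{-u}$. Together
with $\epsilon\leq\sigma\rho$ this gives $1-\hopt\leq\sigma\leq1-t_0$, a
contradiction.

\end{document}
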